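# Tracking Sparse Social Networks: Minimax Regret for Online Graphical Model Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Relationships in a large social network are sparse, and they drift over time. Horn proposed tracking them with an Ising model and a regularized pseudo-likelihood, and proved regret of order $\sqrt T(1+V)$ over $T$ rounds against comparators of variation $V$. Later results for curved losses improve the exponents of $T$ and $V$, but they pay for every possible edge. I determine the minimax regret for all network sizes $p$, degrees $d$, horizons $T$ and variations $V$, up to a factor depending only on the total influence allowed at a vertex. In the main regime it is

$$pd\log\frac{ep}{d}+pd\log\Big(1+\frac T{d^2}\Big)+(pdT)^{1/3}\Big(V\log\frac{ep}{d}\Big)^{2/3}.$$

The upper bound holds for arbitrary data and every continuous convex regularizer, without knowledge of $d$ or $V$. The lower bound holds for the unregularized loss, even on data drawn from Ising models. I also give a mirror descent algorithm that solves one convex program of polynomial size per round and is within a logarithmic factor of this rate on nondegenerate data.

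## 1 Introduction

A group of $p$ people has about $p^2$ possible relationships, yet each person is usually influenced by only a few others. An observer who sees one vote or one day of activity at a time would like to keep a current picture of these influences. How much harder does this become as the group grows and its relationships change?

Horn [1] posed this as an online learning problem. Her Theorem 1 bounds the regret of composite objective mirror descent (COMID) [2] against any time-varying comparator. For Ising models of degree $d$, she obtains a bound of order $p^2\sqrt T+pd\sqrt T\,P$, where $P$ is the Euclidean path length of the comparator.

The pseudo-likelihood has more structure than that analysis uses. It is a sum of $p$ curved losses, each depending on one neighborhood, and the neighborhoods are tied together by symmetry and by the regularizer. I show that the regret can still be bounded one neighborhood at a time. This leads to three results:

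- an *upper bound* for arbitrary data and regularizers (Theorem 1),
- a *matching lower bound*, including all logarithmic factors (Theorem 2),
- and an *explicit algorithm*, whose basic guarantee requires only convex losses (Theorem 3).

Section 2 formulates the problem and compares the rate with earlier work. Section 3 proves the minimax bounds, section 4 derives the algorithm, and section 5 lists what remains open.

## 2 Problem Formulation

### 2.1 Ising Models

Fix $p\ge2$, a known horizon $T\geq 1$ and a width $B>0$. Matrix norms are entrywise, $\|\cdot\|_0$ counts nonzero entries, and $\theta_i$ is row $i$ of $\theta$. Let

$$\Theta=\{\theta\in\mathbb R^{p\times p}:\ \theta=\theta^\top,\ \|\theta_i\|_1\le B\text{ for all }i\}.$$

Models of degree $d$ with entries in $[-1,1]$ are covered by $B=d$. The letter $C$ denotes absolute constants, while $\lesssim$ and $\gtrsim$ hide factors that depend only on $B$.

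For $x\in\{-1,1\}^p$, define $z_i\in\{-1,1\}^p$ by $z_{ii}=x_i$ and $z_{ij}=x_ix_j$ for $j\ne i$. The loss in [1] is

$$f(x;\theta)=\sum_{i=1}^p\phi(\langle\theta_i,z_i\rangle),\qquad \phi(u)=\log(1+e^{-2u}).$$

Here $\phi'=\tanh-1$, and $\phi''\ge\kappa:=\cosh^{-2}B$ on $[-B,B]$. The gradient $g=\nabla f(x;a)$ has rows $g_i=\phi'(\langle a_i,z_i\rangle)z_i$, so $\|g\|_\infty\le2$. For $a,\theta\in\Theta$, Taylor's theorem gives

$$\begin{aligned}f(x;a)-f(x;\theta)&\le\langle g,a-\theta\rangle-\frac\kappa2\sum_i\langle z_i,a_i-\theta_i\rangle^2\\&\le\langle g,a-\theta\rangle-\frac\kappa8\sum_i\langle g_i,a_i-\theta_i\rangle^2.\end{aligned}\tag{1}$$

### 2.2 Time-Varying Comparators

Let $r$ be any continuous convex function on $\Theta$, and put $\ell=f+r$. The learner chooses $\widehat\theta_t\in\Theta$ and then observes $x_t$. Its regret against $\boldsymbol\theta=(\theta_1,\dots,\theta_T)$ is

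$$R_T(\boldsymbol\theta)=\sum_{t=1}^T\big[\ell(x_t;\widehat\theta_t)-\ell(x_t;\theta_t)\big].$$

For $1\le d\le p$ and $V\ge0$, let $\mathcal C(d,V)$ be the set of sequences in $\Theta$ with at most $d$ nonzero entries per row and $\sum_{t<T}\|\theta_{t+1}-\theta_t\|_1\le V$. The edges may change from round to round. For integers $1\le k\le p$, define

$$L_k=2+\log(p/k),\qquad h_k=kL_k+(kT)^{1/3}(L_kV/p)^{2/3}.$$

The minimax regret will turn out to be of order

$$\rho=\rho(d,V)=pd\log\Big(1+\frac T{d^2}\Big)+p\max_{1\le k\le d}\min\Big\{h_k,\frac Tk\Big\}.\tag{2}$$

Note that $\rho\ge p$. Since $L_k\ge2$, the sequence $h_k$ is nondecreasing. Hence

$$\rho\le pdL_d+pd\log(1+T/d^2)+(pdT)^{1/3}(L_dV)^{2/3},$$

with equality when $h_d\le T/d$. I call this case the *sparse regime*.

### 2.3 Earlier Approaches

Hall and Willett [3] extended bounds like Horn's to comparators that follow dynamical models. Zhang, Lu and Zhou [4] obtained the optimal order $\sqrt{T(1+P)}$ for convex losses. For exp-concave losses, Baby and Wang [5] obtained $T^{1/3}P^{2/3}$. The dependence on the number of parameters $n$ was reduced in [6], [7] and [8], and Li et al. [9] reached the optimal factor $n^{1/3}$, up to logarithms.

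In the present problem $n\asymp p^2$, gradients have Euclidean norm of order $p$, and $\Theta$ has diameter of order $\sqrt p$. The table substitutes these values, with $d$ and $B$ fixed, $r=0$, and logarithms omitted. For [9] I use the most favorable curvature parameter, which is of order $1/p$ for $f$ and of order $1$ for one row. The last line uses $V\le\sqrt{2pd}\,P$, where $P=\sum_{t<T}\|\theta_{t+1}-\theta_t\|_2$.

| Method | Regret bound |
|---|---|
| Horn [1] | $p^2\sqrt T+p\sqrt T\,P$ |
| Zhang, Lu and Zhou [4] | $p^{3/2}\sqrt T+p^{5/4}\sqrt{TP}$ |
| Li et al. [9] | $p^3+p^{5/3}T^{1/3}P^{2/3}$ |
| [9] on each row, giving up symmetry | $p^2+p^{4/3}T^{1/3}P^{2/3}$ |
| Theorem 1 | $p+p^{2/3}T^{1/3}P^{2/3}$ |

Fast rates against a *fixed* sparse vector were studied by Gerchinovitz [10] and by Gaillard and Wintenberger [11]. The transition between sparsity and width in (2) has a static analogue in Rigollet and Tsybakov [12]. Kolar et al. [13] and Klopp and Pensky [14] treat sparse time-varying models offline, under sampling assumptions.

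## 3 Regret Bounds

### 3.1 Coding a Moving Neighborhood

I first replace each row of the comparator by an unbiased random path with a short description. Unbiased random comparators were used for dynamic regret by Wang et al. [7]. The construction below also draws on Maurey's sampling argument and on multiscale approximation in the tradition of [15].

For $U$ uniform on $[0,1)$, write $\mathrm{rd}(y)=\lfloor y+U\rfloor$. This map is monotone, fixes $0$, and sends $y$ to a neighboring integer. Consequently

$$\begin{gathered}\mathbb E\,\mathrm{rd}(y)=y,\qquad \mathbb E|\mathrm{rd}(y)-\mathrm{rd}(y')|=|y-y'|,\\ \operatorname{Var}\mathrm{rd}(y)\le\Pr(\mathrm{rd}(y)\ne0)=\min\{1,|y|\}.\end{gathered}\tag{3}$$

Call $(k,\epsilon)$ *admissible* if $1\le k\le d$, $\epsilon=2^{-\nu}$ for an integer $\nu\ge0$, and either $k=d$ or $k\epsilon\ge1$. For such a pair, every vector $u$ with $\|u\|_0\le d$ and $\|u\|_1\le B$ satisfies

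$$\sum_j\min\{1,|u_j|/\epsilon\}\le\min\{d,B/\epsilon\}\le(1+B)k.\tag{4}$$

Define

$$J(k,\epsilon,v)=kL_k+k\log\Big(1+\frac1{k\epsilon}\Big)+\frac{L_kv}\epsilon+kT\epsilon^2.$$

**Lemma 1 (Choice of resolution)** *If $h_1>T$, then $\rho\ge pT$. Otherwise some admissible pair has $T^{-1/2}\le\epsilon\le2/k$ and $pJ(k,\epsilon,V/p)\le14\rho$. In the sparse regime this pair has $k=d$.*

*Proof:* The first claim is immediate. For the second, put $v=V/p$ and let $k\le d$ be the largest index with $h_k\le T/k$. Then $k\le kL_k\le T/k$ and $L_kv\le T/k^2$.

If $k=d$, set $\epsilon_*=\max\{T^{-1/2},(L_dv/(dT))^{1/3}\}$. If $k<d$, set $\epsilon_*=1/k$. In both cases $T^{-1/2}\le\epsilon_*\le1/k$. Let $\epsilon$ be the power of two in $[\epsilon_*,2\epsilon_*)$.

For $k=d$, substitution gives $J\le5h_d+d\log(1+T/d^2)$. For $k<d$ it gives $J\le7T/k$, while maximality of $k$ gives $\rho/p\ge T/(k+1)\ge T/(2k)$. ■

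A *path* is a sequence of $T$ vectors in $\mathbb R^p$. A *randomization* of a path $u$ is a finitely valued random path $W$ with mean $u$ whose $p$ coordinate sequences are independent. Given weights $\Pi$ of total mass at most one on countably many paths, set

$$K(u)=\inf_W\Big\{\mathbb E\log\frac1{\Pi(W)}+\sum_t\mathbb E\|W_t-u_t\|_2^2\Big\},$$

where the infimum is over randomizations of $u$.

**Lemma 2 (An unbiased code)** *There is a choice of $\Pi$, depending only on $p$ and $T$, with the following property. If $\|u_t\|_0\le d$ and $\|u_t\|_1\le B$ for all $t$, and $\sum_t\|u_{t+1}-u_t\|_1\le v$, then every admissible pair satisfies*

$$K(u)\le C(1+B)J(k,\epsilon,v).$$

*Proof:* Number the rounds $0,\dots,T-1$. For $0\le l\le2\nu$, put

$$\tau_l=2^{-l}\epsilon^{-2},\qquad [t]_l=\tau_l\lfloor t/\tau_l\rfloor,\qquad\epsilon_l=2^{l/2}\epsilon.$$

Using an independent copy of $\mathrm{rd}$ for each coordinate $j$ and level $l$, define

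$$W_{t,j}=\epsilon\,\mathrm{rd}_{j,0}\Big(\frac{u_{[t]_0,j}}\epsilon\Big)+\sum_{l=1}^{2\nu}\epsilon_l\,\mathrm{rd}_{j,l}\Big(\frac{u_{[t]_l,j}-u_{[t]_{l-1},j}}{\epsilon_l}\Big).$$

The means telescope and $[t]_{2\nu}=t$, so $W$ is a randomization of $u$.

*Variance.* By (3) and (4), level $0$ contributes at most $(1+B)kT\epsilon^2$.

At level $l\ge1$, the difference $u_{[t]_l}-u_{[t]_{l-1}}$ is constant on intervals of length $\tau_l$. On the interval starting at $t$, it is either zero or $u_t-u_{t-\tau_l}$. The $\ell_1$ norms of these differences, one per interval, therefore sum to at most $v$. Level $l$ thus contributes at most $\tau_l\epsilon_lv=2^{-l/2}v/\epsilon$, which is summable over $l$.

*Description.* The path $W$ is determined by $(k,\nu)$ and the following integers:

- the $p$ initial values $\mathrm{rd}_{j,0}(u_{0,j}/\epsilon)$;
- at level $0$, the increments of the rounded values at positive multiples of $\tau_0$;
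- at each level $l\ge1$, the rounded differences at positive multiples of $\tau_l$.

Apart from the initial values, level $l\ge0$ has at most $2^lpT\epsilon^2$ integers. By (3), their expected absolute values sum to at most $v/\epsilon_l$.

For $L\ge2$, let $\mathsf p_L$ be the law on $\mathbb Z$ with weights proportional to $1$ at zero and $e^{-L}n^{-2}$ at $n\ne0$. Then

$$\log\frac1{\mathsf p_L(n)}\le4e^{-L}+\mathbf 1_{\{n\ne0\}}(L+2\log|n|)\le4e^{-L}+L|n|.\tag{5}$$

Give each $(k,\nu)$ with $1\le k\le p$ and $\nu\ge0$ the weight $2^{-k-\nu-1}$. Given this pair, draw the integers independently, using $\mathsf p_{L_k}$ for the initial values and $\mathsf p_{L_k+l}$ at level $l$. Let $\Pi$ be the induced weights on paths. It remains to bound the expected negative log weight of each part of the description.

The pair $(k,\nu)$ costs at most $CJ$, since $\log(1/\epsilon)\le\log k+\log(1+1/(k\epsilon))$.

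By (5) and $4pe^{-L_k}\le k$, level $l$ costs at most

$$(2/e)^l\,kT\epsilon^2+(L_k+l)2^{-l/2}v/\epsilon.$$

These terms sum to at most $CJ$.

By (3)–(5) and Jensen's inequality, the initial values cost at most

$$k+(1+B)kL_k+2\sum_j\log(1+|u_{0,j}|/\epsilon).$$

If $k\epsilon\ge1$, the last sum is at most $B/\epsilon\le Bk$. If $k=d$, concavity bounds it by $k\log(1+B/(k\epsilon))\le(1+B)k\log(1+1/(k\epsilon))$. ■

From now on, $K$ refers to this choice of $\Pi$.

### 3.2 The Upper Bound

The next lemma turns description length into a bound on random fluctuations. Let $x_1,\dots,x_T$ have any joint law, and let $\mathbb E_t$ denote expectation given $x_1,\dots,x_{t-1}$. Let $b_t\in\mathbb R^p$ be a function of $x_1,\dots,x_{t-1}$ with $\|b_t\|_1\le B$. Let $y_t\in\mathbb R^p$ be a function of $x_1,\dots,x_t$ with $\|y_t\|_\infty\le2$. For a deterministic path $u$, put $X_t(u)=\langle y_t,b_t-u_t\rangle$ and

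$$A(u)=\sum_tX_t(u)^2,\qquad\bar A(u)=\sum_t\mathbb E_tX_t(u)^2,\qquad Y(u)=\sum_t\big(X_t(u)-\mathbb E_tX_t(u)\big).$$

**Lemma 3 (Fluctuations of one row)** *There is a random variable $\xi\ge0$ with $\mathbb E\xi\le2$ such that, almost surely, all paths with $\max_t\|u_t\|_1\le B$ simultaneously satisfy*

$$\bar A(u)\le4A(u)+\frac{32}\kappa(K(u)+\xi),\tag{6}$$

$$Y(u)\le\frac\kappa8A(u)+\frac{21}\kappa(K(u)+\xi).\tag{7}$$

*Proof:* For any path $w$, put $H_t(w)=\min\{X_t(w)^2,16B^2\}$. With $\alpha=\kappa/20$, define

$$S_1(w)=\frac\kappa8\sum_t\Big(\tfrac12\mathbb E_tH_t(w)-H_t(w)\Big),\qquad S_2(w)=\alpha Y(w)-\frac{\alpha^2}2\big(A(w)+\bar A(w)\big).$$

Since $\cosh B\ge\sqrt2B$, we have $\kappa H_t/8\le1$. The inequality $e^{-s}\le1-s/2$ on $[0,1]$ and successive conditioning give $\mathbb Ee^{S_1(w)}\le1$. As in Bercu and Touati [16], the inequality $e^{s-s^2/2}\le1+s+s^2/2$ on $\mathbb R$ gives $\mathbb Ee^{S_2(w)}\le1$. Set

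$$\xi=\log\Big(1+\sum_w\Pi(w)\big(e^{S_1(w)}+e^{S_2(w)}\big)\Big).$$

Then $\mathbb E\xi\le\log3$, and

$$\max\{S_1(w),S_2(w)\}\le\xi+\log(1/\Pi(w))\quad\text{for every }w.\tag{8}$$

Fix the data, a path $u$ and a randomization $W$. Write $K_1$ and $K_2$ for the two terms in the definition of $K$, and $\mathbb E_W$ for averaging over $W$ alone. Independence of the coordinates gives

$$\mathbb E_W\langle y,W_t-u_t\rangle^2\le4\,\mathbb E_W\|W_t-u_t\|_2^2\quad\text{whenever }\|y\|_\infty\le2.$$

Together with unbiasedness, this yields

$$\mathbb E_WY(W)=Y(u),\qquad\mathbb E_WA(W)\le A(u)+4K_2,\qquad\mathbb E_W\bar A(W)\le\bar A(u)+4K_2.$$

Because $|X_t(u)|\le4B$, we also have $X_t(u)^2\le2H_t(W)+2\langle y_t,W_t-u_t\rangle^2$. Hence $\bar A(u)\le2\,\mathbb E_W\sum_t\mathbb E_tH_t(W)+8K_2$. Averaging (8) over $W$ now gives

$$\frac\kappa8\Big(\frac{\bar A(u)}4-A(u)-6K_2\Big)\le K_1+\xi,$$

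$$Y(u)\le\frac\alpha2\big(A(u)+\bar A(u)+8K_2\big)+\frac{K_1+\xi}\alpha.$$

Taking the infimum over $W$ in the first inequality proves (6). Substituting (6) into the second and taking the infimum proves (7). ■

**Theorem 1 (Regret against sparse time-varying models)** *For every continuous convex $r$, there is a deterministic strategy with predictions in $\Theta$ such that*

$$R_T(\boldsymbol\theta)\le C(1+B)\cosh^2(B)\,\rho(d,V)$$

*simultaneously for all data sequences, all $d$ and $V$, and all $\boldsymbol\theta\in\mathcal C(d,V)$.*

*Proof:* I use the minimax method of Abernethy et al. [17], with a quadratic offset as in [18] and a comparator-dependent penalty as in [19]. Let $\boldsymbol\theta^i$ be the path of row $i$, and define

$$\beta(\boldsymbol\theta)=\min\Big\{8BpT,\ \frac{21}\kappa\sum_iK(\boldsymbol\theta^i)\Big\}.$$

Define value functions backwards by

$$F_T(x_{1:T})=-\inf_{\boldsymbol\theta\in\Theta^T}\Big\{\sum_t\ell(x_t;\theta_t)+\beta(\boldsymbol\theta)\Big\},$$

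$$F_{t-1}(x_{1:t-1})=\min_{a\in\Theta}\max_x\big\{\ell(x;a)+F_t(x_{1:t-1},x)\big\}.$$

The strategy plays a minimizing $a$. Telescoping gives $R_T(\boldsymbol\theta)\le\beta(\boldsymbol\theta)+F_0$.

To bound $F_0$, replace each maximum over $x$ by a maximum over distributions on $\{-1,1\}^p$. The objective is continuous, convex in $a$ and linear in the distribution, and both domains are compact and convex. By the minimax theorem the two operations can be exchanged.

Draw each $x_t$ from a maximizing distribution given its past, and let $a_t$ minimize $\mathbb E_t\ell(x_t;\cdot)$ over $\Theta$. Then

$$F_0=\mathbb E\sup_{\boldsymbol\theta}\Big\{\sum_t[\ell(x_t;a_t)-\ell(x_t;\theta_t)]-\beta(\boldsymbol\theta)\Big\}.$$

With $g_t=\nabla f(x_t;a_t)$, optimality of $a_t$ implies

$$\langle\mathbb E_tg_t,a_t-\theta\rangle+r(a_t)-r(\theta)\le0\quad\text{for all }\theta\in\Theta.$$

This inequality accounts for both the regularizer and the symmetry constraint. Combining it with (1) leaves a sum over rows:

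$$\sum_t[\ell(x_t;a_t)-\ell(x_t;\theta_t)]\le\sum_i\Big(Y_i(\boldsymbol\theta^i)-\frac\kappa8A_i(\boldsymbol\theta^i)\Big).$$

Here $Y_i$ and $A_i$ are the quantities of Lemma 3 for $b_t=a_{t,i}$ and $y_t=g_{t,i}$. By (7) and the trivial bound $Y_i\le8BT$, the right side is at most $\beta(\boldsymbol\theta)+(21/\kappa)\sum_i\xi_i$. Hence $F_0\le42p/\kappa\le42\rho/\kappa$.

It remains to bound $\beta$ on $\mathcal C(d,V)$. If $h_1>T$, then $\beta\le8B\rho$. Otherwise, apply Lemma 2 to every row with the pair from Lemma 1. The row variations sum to at most $V$, and $J$ is affine and increasing in $v$. Therefore

$$\sum_iK(\boldsymbol\theta^i)\le C(1+B)\,pJ(k,\epsilon,V/p)\le14C(1+B)\rho.\tag{9}$$

■

### 3.3 The Lower Bound

For $\theta\in\Theta$ with zero diagonal, let $\mathbb P_\theta(x)\propto\exp(x^\top\theta x/2)$. Variance bounds of the following kind are known (see Dagan et al. [20]). I include a short proof.

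**Lemma 4 (Curvature under an Ising law)** *Under $\mathbb P_\theta$, we have $\mathbb E\nabla f(x;\theta)=0$ and $\mathbb Ez_iz_i^\top\succeq\mu_BI$ for every $i$, where $\mu_B=\kappa^2/(1+B)$.*

*Proof:* Put $\zeta_j=x_j-\tanh\langle\theta_j,x\rangle$. This has mean zero given the coordinates other than $x_j$. The gradient has entries $-\zeta_ix_j$ off the diagonal and $-\zeta_i$ on it, which proves the first claim.

We also have $\mathbb E\zeta_jx_l=0$ for $l\ne j$, and $\mathbb E\zeta_jx_j=\mathbb E\zeta_j^2\in[\kappa,1]$. For $l\ne j$, the variable $\zeta_l$ is within $|\theta_{lj}|$ of a function that does not involve $x_j$, so $|\mathbb E\zeta_j\zeta_l|\le|\theta_{lj}|$. Thus $\mathbb E\langle c,\zeta\rangle^2\le(1+B)\|c\|_2^2$ for every $c\in\mathbb R^p$. By Cauchy–Schwarz,

$$\kappa^2\|c\|_2^4\le\big(\mathbb E\langle c,\zeta\rangle\langle c,x\rangle\big)^2\le(1+B)\|c\|_2^2\;\mathbb E\langle c,x\rangle^2.$$

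Finally, $\mathbb Ex=0$ by symmetry, so $\mathbb E\langle c,z_i\rangle^2=c_i^2+\mathbb E(\sum_{j\ne i}c_jx_j)^2\ge\mu_B\|c\|_2^2$. ■

Suppose that $r=0$ and that, given $\boldsymbol\theta$, the observations $x_t\sim\mathbb P_{\theta_t}$ are independent. Lemma 4 and (1), applied at $a=\theta_t$, show that every strategy satisfies

$$\mathbb ER_T(\boldsymbol\theta)\ge\frac{\kappa\mu_B}2\,\mathcal E,\qquad\mathcal E:=\sum_t\mathbb E\|\widehat\theta_t-\theta_t\|_2^2.\tag{10}$$

**Theorem 2 (Matching lower bound)** *Let $r=0$. For all $p,d,T,V$, there is a random $\boldsymbol\theta\in\mathcal C(d,V)$ with zero diagonals such that, on conditionally independent data $x_t\sim\mathbb P_{\theta_t}$, every possibly randomized strategy has $\mathcal E\gtrsim\rho(d,V)$ and $\mathbb ER_T(\boldsymbol\theta)\gtrsim\rho(d,V)$.*

*Proof:* By (10), it suffices to give one construction for each term of (2). Put $n=\lfloor p/2\rfloor\ge p/3$.

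*The first term.* Fix a $\min\{d,n\}$-regular bipartite graph on $n+n$ vertices. It has at least $pd/9$ edges. Draw their weights once, independently, from the density $\alpha^{-1}\cos^2(\pi u/(2\alpha))$ on $[-\alpha,\alpha]$, where $\alpha=B/d$.

For this prior, the van Trees inequality [21] says that every estimator in a smooth model with Fisher information at most $I$ has mean squared error at least $1/(I+\pi^2/\alpha^2)$. Given the other weights, one observation has information $\operatorname{Var}(x_ix_j)\le1$ about $\theta_{ij}$. Hence

$$\mathcal E\ge\frac{pd}9\sum_{t=1}^T\frac1{t-1+\pi^2d^2/B^2}\gtrsim pd\log(1+T/d^2).$$

*The second term.* If $n<k\le d$, then $\min\{h_k,T/k\}\le3\min\{h_n,T/n\}$. So it suffices to treat $k\le\min\{d,n\}$. Put

$$m=\lfloor n/k\rfloor,\qquad s=k^2m,\qquad\lambda=\log(2m).$$

Then $kp/6\le s\le kp/2$ and $L_k\le6\lambda$. Choose

$$\epsilon=\min\left\{\frac{\min\{B,1/4\}}k,\ \max\Big\{\Big(\frac\lambda{16T}\Big)^{1/2},\Big(\frac{\lambda V}{32kpT}\Big)^{1/3}\Big\}\right\},\qquad N=\Big\lceil\frac\lambda{16\epsilon^2}\Big\rceil.$$

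Let $M$ be a $k\times k$ array of independent, uniformly random, signed $m\times m$ permutation matrices. Take

$$\theta=\epsilon\begin{pmatrix}0&M\\M^\top&0\end{pmatrix},$$

padded with zeros, and redraw $M$ every $N$ rounds.

Each row has at most $k$ nonzero entries and $\ell_1$ norm at most $B$. If $\epsilon^2\le\lambda/(16T)$, there is no redraw. Otherwise the variation is at most $4s\epsilon T/N\le32kpT\epsilon^3/\lambda\le V$. Thus $\boldsymbol\theta\in\mathcal C(d,V)$.

Next I bound the information in one observation. The singular values $\sigma_j$ of $M$ satisfy $\sigma_j\le k$ and $\sum_j\sigma_j^2=s$. Let $x'$ and $x''$ be the two sides of the graph. Jensen's inequality, followed by comparison of independent signs with standard Gaussians through $\cosh u\le e^{u^2/2}$, gives

$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P_0)\le\log\mathbb E_{\mathbb P_0}e^{2\epsilon x'^\top Mx''}\le-\frac12\sum_j\log(1-4\epsilon^2\sigma_j^2)\le4\epsilon^2s.$$

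In any round, the learner has seen at most $N-1$ observations from the current $M$. Its history therefore has mutual information at most $\lambda s/4$ with $M$.

Let $M'$ be a conditionally independent draw from the posterior of $M$ given this history. Then $I(M;M')\le\lambda s/4$, and the least mean squared error for estimating $M$ is $s-\mathbb E\langle M,M'\rangle$.

If $M$ and $M'$ were independent, the inner product of two corresponding blocks would be a sum of $F$ independent signs, where $F$ counts the fixed points of a uniform permutation. Since $\mathbb E\binom Fj\le1/j!$,

$$\log\mathbb E(\cosh\lambda)^F\le\cosh\lambda-1=m(1-e^{-\lambda})^2\le m\lambda/2.$$

The last step is Cauchy–Schwarz applied to $\int_0^\lambda e^{-u}du$. Now use the entropy inequality $\mathbb E_Q\varphi\le\mathrm{KL}(Q\|Q')+\log\mathbb E_{Q'}e^\varphi$, with $Q$ the joint law of $(M,M')$ and $Q'$ the product of its marginals. It gives

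$$\lambda\,\mathbb E\langle M,M'\rangle\le\lambda s/4+k^2m\lambda/2=3\lambda s/4.$$

Every estimator of $M$ thus has mean squared error at least $s/4$. Consequently

$$\mathcal E\ge\frac{T\epsilon^2s}2\ge\frac{pkT\epsilon^2}{12}\gtrsim p\min\{h_k,T/k\}.$$

■

Horn's bound is uniform in the regularizer, and Theorem 2 shows that $\rho$ is the best possible order for such a bound. Particular regularizers can make the problem easier. For example, $\|\nabla f(x;0)\|_\infty=1$, so with $r(\theta)=\|\theta\|_1$ the zero matrix minimizes every composite loss. This is consistent with the empty graphs reported in the simulations of [1].

## 4 Derived Algorithm

The strategy of Theorem 1 uses backward induction over all data sequences. To obtain an explicit update, I take a COMID-type proximal step on distributions over small blocks of entries, applying the constraint and the regularizer to their means.

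Jointly projecting separate components follows Koolen, Warmuth and Kivinen [22] and Koolen and van Erven [23]. Constraints on the mean of exponential weights appear in [24] and [6]. The sharing step adapts Herbster and Warmuth [25], and the multiplicative step is the Prod update [26].

Partition the entries into blocks $b$, which are either all rows or all single entries. Let $\delta$ be the smallest power of two that is at least $T^{-1/2}$, and let

$$Z_b=\{w\in(\delta\mathbb Z)^b:\ \|w\|_1\le B+2,\ \|w\|_0\le d\}.$$

An entry takes at most $\Gamma=2(B+2)\sqrt T+1$ values. Put $\Lambda=\log(p^2T\Gamma)$. For a family $q=(q_b)$ of distributions on the sets $Z_b$, let $\bar q$ be the matrix of their means. I write $\mathrm{KL}(q\|\omega)=\sum_wq(w)\log(q(w)/\omega(w))$ even when $\omega$ is not normalized.

---

**Algorithm 1** Composite Mirror Descent on Block Distributions

**Parameter:** $0<\eta\le1/(8(1+B))$.

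**Initialize:** each $\tilde q_{0,b}$ is the point mass at zero.

**for** $t=1,\dots,T$ **do**

1. Share: $\omega_{t,b}(w)=\sum_{w'\in Z_b}e^{-\Lambda\|w-w'\|_0}\,\tilde q_{t-1,b}(w')$.
2. Solve $q_t=\arg\min_{q:\,\bar q\in\Theta}\big\{\sum_b\mathrm{KL}(q_b\|\omega_{t,b})+\eta r(\bar q)\big\}$.
3. Predict $\widehat\theta_t=\bar q_t$ and observe a subgradient $g_t$ of the unregularized loss there.
4. Update: $\tilde q_{t,b}(w)=q_{t,b}(w)\big(1+\eta\langle g_{t,b},\widehat\theta_{t,b}-w\rangle\big)$.

**end for**

---

The multiplier in step 4 lies in $[1/2,3/2]$ and has mean one, so $\tilde q_{t,b}$ is a distribution. As in [1], I assume that the proximal step is solved exactly. For fixed $B$, it is a convex program in $(pT)^{O(d)}$ variables with row blocks and in $O(p^2\sqrt T)$ variables with entry blocks. With entry blocks, the algorithm does not depend on $d$.

**Theorem 3 (A second-order bound for convex losses)** *Let the losses be any convex functions with $\|g_t\|_\infty\le2$. Let $\boldsymbol\theta\in\mathcal C(d,V)$, and let $\epsilon\in[\delta,1]$ be a power of two. For row blocks, assume also that $d\epsilon\le2$. Put $\Delta_t=\widehat\theta_t-\theta_t$ and $s_\epsilon=\max_t\sum_{i,j}\min\{1,|\theta_{t,ij}|/\epsilon\}$. Then*

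$$\sum_t\big[\langle g_t,\Delta_t\rangle+r(\widehat\theta_t)-r(\theta_t)\big]\le\eta\sum_{t,b}\langle g_{t,b},\Delta_{t,b}\rangle^2+4\eta Ts_\epsilon\epsilon^2+\frac{1+\Lambda(s_\epsilon+V/\epsilon)}\eta.\tag{11}$$

*Proof:* Set $W_0=0$ and $W_{t,ij}=\epsilon\,\mathrm{rd}_{ij}(\theta_{t,ij}/\epsilon)$, with one independent copy of $\mathrm{rd}$ per entry. The assumptions on $\epsilon$ ensure that $W_{t,b}\in Z_b$. Let $Q_{t,b}$ be the law of $W_{t,b}$. Since $\bar Q_t=\theta_t$, the family $Q_t$ is feasible in step 2. Write $q_t(W)=\prod_bq_{t,b}(W_b)$, and similarly for $\tilde q_t$ and $\omega_t$.

For a mixture $q^\alpha=(1-\alpha)q+\alpha Q$, expanding the logarithms gives

$$\mathrm{KL}(q^\alpha\|\omega)\le(1-\alpha)\mathrm{KL}(q\|\omega)+\alpha\,\mathrm{KL}(Q\|\omega)-\alpha\,\mathrm{KL}(Q\|q^\alpha).$$

Compare $q_t$ in step 2 with its mixture with $Q_t$, use convexity of $r$, divide by $\alpha$, and let $\alpha\downarrow0$. This shows that $q_t(W_t)>0$ almost surely and that

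$$\eta\big(r(\widehat\theta_t)-r(\theta_t)\big)\le\mathbb E\log\frac{q_t(W_t)}{\omega_t(W_t)}-\sum_b\mathrm{KL}(q_{t,b}\|\omega_{t,b}).$$

The mass of $\omega_{t,b}$ is at most $(1+\Gamma e^{-\Lambda})^{|b|}$. The last term, including its sign, is therefore at most $p^2\Gamma e^{-\Lambda}=1/T$.

Step 4, together with (3) and $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, gives

$$\eta\langle g_t,\Delta_t\rangle\le\mathbb E\log\frac{\tilde q_t(W_t)}{q_t(W_t)}+\eta^2\sum_b\langle g_{t,b},\Delta_{t,b}\rangle^2+4\eta^2s_\epsilon\epsilon^2.$$

Step 1 gives

$$\log\omega_t(W_t)\ge\log\tilde q_{t-1}(W_{t-1})-\Lambda\|W_t-W_{t-1}\|_0.$$

Combine these inequalities and sum over $t$. The logarithms telescope to $\mathbb E\log\tilde q_T(W_T)\le0$. By (3), $\sum_t\mathbb E\|W_t-W_{t-1}\|_0\le s_\epsilon+V/\epsilon$. Dividing by $\eta$ proves (11). ■

**Corollary 1 (Regret for the pseudo-likelihood)**

*(a) Use row blocks and $\eta=\kappa/(8(1+B))$. In the sparse regime, for all data and all $\boldsymbol\theta\in\mathcal C(d,V)$,*

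$$R_T(\boldsymbol\theta)\lesssim\log(pT)\,\rho(d,V).$$

*(b) Suppose that the data form any process with $\mathbb E_tz_{t,i}z_{t,i}^\top\succeq\mu I$ for all $t$ and $i$, where $0<\mu\le1$. Use entry blocks and $\eta=\kappa\mu/(32(1+B))$. Then, for all $d$ and $V$,*

$$\mathbb E\sup_{\boldsymbol\theta\in\mathcal C(d,V)}R_T(\boldsymbol\theta)\lesssim\mu^{-1}\log(pT)\,\rho(d,V).$$

*Proof:* First suppose $h_1\le T$, and take $(k,\epsilon)$ from Lemma 1. By (4), $s_\epsilon\le(1+B)pk$. The last two terms of (11) are therefore $\lesssim\Lambda pJ/\eta\lesssim\Lambda\rho/\eta$. In case (a), the remaining term is cancelled by the second line of (1).

In case (b), apply Lemma 3 to row $i$ with $b_t=\widehat\theta_{t,i}$ and $y_t=2z_{t,i}$. Then $\bar A_i\ge4\mu\sum_t\|\Delta_{t,i}\|_2^2$. By (6), the remaining term is at most

$$4\eta\sum_t\|\Delta_t\|_2^2\le\frac\kappa{32}\sum_i\bar A_i\le\frac\kappa8\sum_iA_i+\sum_i\big(K(\boldsymbol\theta^i)+\xi_i\big).$$

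The first line of (1) cancels $(\kappa/8)\sum_iA_i$. The rest is bounded by (9) and $\mathbb E\xi_i\le2$.

Finally, suppose $h_1>T$, which arises only in case (b). Take $\epsilon=1$. Every comparator has variation at most $2BpT$, so all terms on the right of (11) are $\lesssim\Lambda pT/\mu\le\Lambda\rho/\mu$. ■

By Lemma 4, part (b) applies with $\mu=\mu_B$ to data from any sequence of zero-diagonal Ising models in $\Theta$. If that sequence lies in $\mathcal C(d,V)$ and $r=0$, then (10) gives the tracking error $\mathcal E\lesssim\log(pT)\rho$. Theorem 2 shows that this is optimal up to the logarithm.

The proof of Theorem 3 does not use symmetry, and it applies unchanged when $\Theta$ is the unit $\ell_1$ ball of $\mathbb R^p$. For $\sigma$-strongly convex losses, take entry blocks, $\eta=\min\{\sigma/8,1/16\}$ and $\epsilon=\delta$. Strong convexity cancels the first term on the right of (11), so the regret against any fixed $s$-sparse vector is at most $16\eta s+(1+\Lambda s)/\eta$. Gaillard and Wintenberger [11, section 3.3] obtained $\widetilde O(\sqrt{ps})$ for adversarial losses and asked whether $\widetilde O(s)$ can be attained efficiently. For known $\sigma$, Algorithm 1 attains it with one convex program of polynomial size per round.

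## 5 Conclusions and Future Work

I have shown that (2) is the minimax regret for tracking a sparse Ising model under the pseudo-likelihood. The ambient dimension enters each neighborhood's cost only through a logarithm. Neither symmetric predictions nor a convex regularizer increases the order of the bound.

Three questions remain. First, the constants depend exponentially on the width $B$, and the upper and lower bounds do not match in that parameter. Second, the lower bound is for $r=0$, so the exact rate for a fixed $\ell_1$ penalty of weight below one is not determined here. Third, on arbitrary data Algorithm 1 obtains the fast rate with $(pT)^{O(d)}$ variables. I do not know whether a method polynomial in $d$ can do the same without the nondegeneracy condition.

## References

[1] C. Horn, "Social network analysis: Online anomaly detection and graphical model selection," Senior thesis, Duke University, 2011.

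[2] J. Duchi, S. Shalev-Shwartz, Y. Singer, and A. Tewari, "Composite objective mirror descent," *COLT*, 2010.

[3] E. Hall and R. Willett, "Dynamical models and tracking regret in online convex programming," *ICML*, 2013.

[4] L. Zhang, S. Lu, and Z.-H. Zhou, "Adaptive online learning in dynamic environments," *NeurIPS*, 2018.

[5] D. Baby and Y.-X. Wang, "Optimal dynamic regret in exp-concave online learning," *COLT*, 2021.

[6] Y.-J. Zhang, P. Zhao, and M. Sugiyama, "Non-stationary online learning for curved losses: Improved dynamic regret via mixability," *ICML*, 2025.

[7] Y. Wang, W. Yang, S. Yang, W. Jiang, Y. Wan, and L. Zhang, "From switching to dynamic regret: A simple reduction via unbiased random sequences," arXiv:2609.20968, 2026.

[8] Y.-H. Wang, P. Zhao, and Z.-H. Zhou, "On the relation between interval regret and dynamic regret," arXiv:2609.34423, 2026.

[9] Y. Li et al., "Dimension-optimal dynamic regret in exp-concave online learning," arXiv:2610.20187, 2026.

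[10] S. Gerchinovitz, "Sparsity regret bounds for individual sequences in online linear regression," *Journal of Machine Learning Research*, 2013.

[11] P. Gaillard and O. Wintenberger, "Efficient online algorithms for fast-rate regret bounds under sparsity," arXiv:1805.09174, 2018.

[12] P. Rigollet and A. Tsybakov, "Exponential screening and optimal rates of sparse estimation," *Annals of Statistics*, 2011.

[13] M. Kolar, L. Song, A. Ahmed, and E. Xing, "Estimating time-varying networks," *Annals of Applied Statistics*, 2010.

[14] O. Klopp and M. Pensky, "Sparse high-dimensional varying coefficient model: Nonasymptotic minimax study," *Annals of Statistics*, 2015.

[15] M. Birman and M. Solomjak, "Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$," *Matematicheskii Sbornik*, 1967.

[16] B. Bercu and A. Touati, "Exponential inequalities for self-normalized martingales with applications," *Annals of Applied Probability*, 2008.

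[17] J. Abernethy, A. Agarwal, P. Bartlett, and A. Rakhlin, "A stochastic view of optimal regret through minimax duality," *COLT*, 2009.

[18] A. Rakhlin and K. Sridharan, "Online nonparametric regression," *COLT*, 2014.

[19] D. Foster, A. Rakhlin, and K. Sridharan, "Adaptive online learning," *NeurIPS*, 2015.

[20] Y. Dagan, C. Daskalakis, N. Dikkala, and A. V. Kandiros, "Learning Ising models from one or multiple samples," *STOC*, 2021.

[21] R. Gill and B. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, 1995.

[22] W. Koolen, M. Warmuth, and J. Kivinen, "Hedging structured concepts," *COLT*, 2010.

[23] W. Koolen and T. van Erven, "Second-order quantile methods for experts and combinatorial games," *COLT*, 2015.

[24] D. van der Hoeven, T. van Erven, and W. Kotłowski, "The many faces of exponential weights in online learning," *COLT*, 2018.

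[25] M. Herbster and M. Warmuth, "Tracking the best expert," *Machine Learning*, 1998.

[26] N. Cesa-Bianchi, Y. Mansour, and G. Stoltz, "Improved second-order bounds for prediction with expert advice," *Machine Learning*, 2007.
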